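# A Short Convergence Proof for GLASU: Stale Updates on Vertically Distributed Graph Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The GLASU algorithm of Zhang, Hong, and Chen trains a graph neural network across clients that hold different features and edges. It saves communication by taking several local steps on each mini-batch. Its convergence proof combines matrix concentration, auxiliary trajectories, and a recursion on gradient errors. We replace these with one observation: the error term in the descent inequality is a Lipschitz scalar function of the parameters, so it can be evaluated at the start of the round. The resulting bound holds under the original assumptions, for every step size, and with no failure probability. It contains an additive term for gradient bias. When this term vanishes, as the original proof implicitly assumes, we obtain the original inequality with a noise parameter independent of the number of rounds. Two small examples show that the bias term cannot be dropped and that the original formula for the noise parameter must be changed.

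## 1 Introduction

In vertical federated learning (VFL), several clients train one model, and each sees only some of the features of every sample. Communication is especially costly for a graph neural network (GNN), since every layer may need representations held by other clients. GLASU [1] lowers this cost by exchanging representations at selected layers only, and by reusing them for $Q$ consecutive updates.

Reuse complicates the analysis. After the first update of a round, the parameters depend on the mini-batch that produces the next gradient. The proof in [1] handles this dependence by comparing the true trajectory with two others, one driven by the full data and one by an independent mini-batch. It also needs a variance lemma based on the matrix Bernstein inequality, a recursion over local steps, a step size restriction to absorb error terms, and a union bound.

In this work, we follow the true trajectory only and take a conditional expectation once per round. Our contributions are as follows.

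1. **Short proof:** We bound the average squared gradient norm over all local iterates by a three-line estimate and a telescoping sum. The only preliminaries are the chain rule and the descent inequality.

2. **Recovery of the original inequality:** Under the unbiasedness identity that the proof in [1] uses, we obtain the inequality of [1, Theorem 1], without its step size restriction, logarithmic factor, or failure probability.

3. **Necessary corrections:** We do not prove that theorem for biased gradients with a noise parameter logarithmic in the number of rounds, because that claim is false. The explicit noise parameter in the appendix of [1] can also fail without bias. We give a counterexample to each claim.

## 2 Problem, Background, and Related Works

### 2.1 Problem Setup

There are $M$ clients, and client $m$ owns the block $\mathbf W_m$ of the parameters $\mathbf W=(\mathbf W_1,\dots,\mathbf W_M)$. A sample $\mathcal S$ consists of a mini-batch of $S$ training nodes and the neighbors drawn for them at each layer. On this sample, the model has prediction $f(\mathcal S,\mathbf W)$ and loss $\mathcal L(\mathbf W;\mathcal S)=\ell(\mathbf y,f(\mathcal S,\mathbf W))$. The training objective is the loss on the full data, $\mathcal L(\mathbf W)=\mathcal L(\mathbf W;\mathcal D)$. We use Euclidean norms for vectors and operator norms for Jacobians.

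### 2.2 GLASU and Its Convergence Claim

Round $t$ begins with a sample $\mathcal S^t$ and a joint forward pass at $\mathbf W^{t,0}$. Each client stores the other clients' contributions to the aggregated representations. With these frozen, the prediction of client $m$ is a function $f_m^t(\mathbf W_m)$ of its own block. The client then takes $Q$ gradient steps on $\mathcal L_m^t(\mathbf W_m)=\ell(\mathbf y,f_m^t(\mathbf W_m))$. In stacked form,

$$
\mathbf W^{t,q+1}=\mathbf W^{t,q}-\eta\,\mathbf G^t(\mathbf W^{t,q}),\qquad
\mathbf G^t(\mathbf W)=\big(\nabla\mathcal L_m^t(\mathbf W_m)\big)_{m=1}^M, \tag{1}
$$

for $q=0,\dots,Q-1$, and $\mathbf W^{t+1,0}=\mathbf W^{t,Q}$. The choice of aggregation layers enters only through $f$ and $f_m^t$.

For a fixed initial point, convergence is measured by

$$
R=\frac1{TQ}\sum_{t=0}^{T-1}\sum_{q=0}^{Q-1}\mathbb E\|\nabla\mathcal L(\mathbf W^{t,q})\|^2 .
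$$

Using the constants of assumptions A1–A3 in Section 4, put $C_0=G_\ell L_f+L_\ell G_f^2$ and $\Delta_{\mathcal L}=\mathcal L(\mathbf W^{0,0})-\mathcal L^\star$. Theorem 1 of [1] asserts that if $\eta\le C_0^{-1}(1+2Q^2M)^{-1}$, then with probability at least $1-\delta$,

$$
R\le\frac{2\Delta_{\mathcal L}}{\eta TQ}+\frac{28\eta M\,(C_0+\sqrt{M+1}\,Q)}{3}\,\sigma. \tag{2}
$$

The statement describes $\sigma>0$ only as a function of $\log(TQ/\delta)$ and the smoothness constants. The appendix of [1] uses the value

$$
\sigma_{\rm app}=64G_\ell^2L_f^2\lambda+128L_\ell^2\Big(G_f^4+\frac1S\Big)\Big(\lambda+\frac14\Big),\qquad \lambda=\log\frac{2dTQ}{\delta}, \tag{3}
$$

where $d$ is the feature dimension.

### 2.3 Related Works

**VFL with local updates** was analyzed by Liu et al. [2]. The proof in [1] extends their argument and takes its variance lemma from Ramezani et al. [3]. Castiglia et al. [4, 5] instead compare the local gradients with the gradient at the start of the round. We share this choice of reference point, and theirs is the closest VFL analysis to ours. The theorem in [4] assumes unbiased gradients, restricts the step size, and controls only the first iterate of each round, so it does not give (2). Its noise term decreases with the batch size, while ours does not.

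**Biased gradients** from neighborhood sampling were studied by Chen and Luss [6]. An additive bias term appears in the bounds of Cong et al. [7] for centralized GNN training, and of Ajalloeian and Stich [8] for general SGD. Our bias term is of the same kind.

**Dependent gradient noise** also arises in temporal difference learning. Bhandari et al. [9, Lemmas 10 and 11] treat it by showing that a scalar error function is Lipschitz and evaluating it at an earlier iterate. Our proof adapts their device to a reused mini-batch. We combine it with the usual nonconvex telescoping argument [10] and the bounded-gradient drift estimate from local SGD [11]. No result of these works is needed as a black box.

## 3 Proposed Approach

To first order, a step from $\mathbf W$ decreases the objective by $\eta\langle\nabla\mathcal L(\mathbf W),\mathbf G^t(\mathbf W)\rangle$, and these decreases telescope. It therefore suffices to control

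$$
\Phi^t(\mathbf W)=\|\nabla\mathcal L(\mathbf W)\|^2-2\langle\nabla\mathcal L(\mathbf W),\mathbf G^t(\mathbf W)\rangle . \tag{4}
$$

Since the sample and the stored representations are frozen, $\Phi^t$ is the same function throughout round $t$. It is Lipschitz, and the iterates move by $O(\eta Q)$ during the round. On every sample path, we may thus replace $\Phi^t(\mathbf W^{t,q})$ by $\Phi^t(\mathbf W^{t,0})$ at a cost of $O(\eta Q)$. The point $\mathbf W^{t,0}$ is determined before $\mathcal S^t$ is drawn, so the expectation there is immediate.

## 4 Convergence Analysis

We use the three assumptions of [1], made precise in Appendix A.1. **A1**: The loss is $G_\ell$-Lipschitz with an $L_\ell$-Lipschitz gradient, and the prediction functions are $G_f$-Lipschitz with $L_f$-Lipschitz Jacobians. **A2**: The objective has a finite lower bound $\mathcal L^\star$. **A3**: Sampling is uniform.

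Let $\mathbb E^t$ denote expectation given the samples drawn before round $t$, and define

$$
\sigma_0=C_0G_\ell^2G_f^2,\qquad
\mathbf b^t=\mathbb E^t\mathbf G^t(\mathbf W^{t,0})-\nabla\mathcal L(\mathbf W^{t,0}),\qquad
\beta^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf b^t\|^2 .
$$

Thus $\beta$ measures the bias of only the first gradient in each round, before anything is stale.

**Theorem 1.** *Under A1–A3, for all $T,Q\ge1$ and every $\eta>0$, the iteration (1) satisfies*

$$
R\le\frac{2\Delta_{\mathcal L}}{\eta TQ}+(3Q-2)\,\eta M\sigma_0+\beta^2 . \tag{5}
$$

*In particular, if $\beta=0$, then (2) holds for every $\sigma\ge\sigma_0/4$, with no failure probability.*

The proof is in Appendix A.2.

*Remark 1.* The condition $\beta=0$ is not a stated hypothesis of [1], but the proof there relies on it. In its Appendix C.2.2 ("Bound of Term 2"), step (a) replaces $\nabla_{\mathbf W_m}\mathcal L(\mathbf W;\mathcal D)$ by $\mathbb E_{\mathcal S}\nabla_{\mathbf W_m}\mathcal L(\mathbf W;\mathcal S)$. Step (b) takes the local gradient to be

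$$
\nabla\mathcal L_m^t(\mathbf W_m)=\nabla_{\mathbf W_m}\mathcal L\big((\mathbf W_m,\mathbf W_{-m}^{t,0});\mathcal S^t\big), \tag{6}
$$

where $\mathbf W_{-m}$ collects the other blocks. Together these identities give $\mathbf b^t=0$. The bound (5) needs neither of them.

*Remark 2.* Theorem 1 also covers the explicit value (3) in a definite range. We have $\sigma_{\rm app}\ge64\lambda(G_\ell^2L_f^2+L_\ell^2G_f^4)\ge32\lambda C_0^2$. Hence, for $\beta=0$, inequality (2) holds with $\sigma=\sigma_{\rm app}$ whenever $G_\ell^2G_f^2\le128\,C_0\lambda$. For a fixed problem with $C_0>0$, this includes all sufficiently large $TQ/\delta$. Section 5.2 shows that some restriction is needed.

*Remark 3.* With biased neighborhood sampling, (2) remains valid for the expected sampled loss $\bar{\mathcal L}=\mathbb E_{\mathcal S}\mathcal L(\cdot\,;\mathcal S)$, provided that (6) holds and $\bar{\mathcal L}$ is bounded below. The gradient bounds used in the proof survive averaging, and A3 and (6) give $\mathbb E^t\mathbf G^t(\mathbf W^{t,0})=\nabla\bar{\mathcal L}(\mathbf W^{t,0})$. The same proof therefore applies to $\bar{\mathcal L}$, with $\beta=0$.

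## 5 Counterexamples

We now show that both departures from [1] are necessary. Each example has one client, one layer, one scalar weight $w$, and the identity as classifier.

### 5.1 The Bias Term

Take one training node with two neighbors, whose features are $0$ and $2$. The full model averages the two features, and the sampled model uses one of them, chosen uniformly. With activation $\tanh$, the full prediction is $\tanh w$, and the sampled prediction is either $0$ or $\tanh 2w$. Let

$$
\ell(y,z)=\log\cosh(z-y),\qquad y=\tanh2,\qquad w^{0,0}=1 .
$$

Assumptions A1–A3 hold with $G_\ell=L_\ell=1$, $G_f=2$, $L_f=4$, and $\mathcal L^\star=0$.

Both sampled gradients vanish at $w=1$: the first prediction does not depend on $w$, and the second equals the label. The algorithm therefore never moves, on any sample path. For all $\eta$, $T$, and $Q$,

$$
R=\beta^2=\mathcal L'(1)^2=\frac{\tanh^2(\tanh1-\tanh2)}{\cosh^4 1}>0 .
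$$

Fix $Q$ and $\delta$, and suppose that $\sigma=o(T)$, as is the case for (3). The step size $\eta=(T(1+\sigma))^{-1/2}$ is admissible for large $T$ and sends the right side of (2) to zero. Thus (2) fails with probability one. The same limit shows that the coefficient $1$ of $\beta^2$ in (5) is optimal.

The statement in [1] does not formally limit the growth of $\sigma$, although its rate discussion treats the growth as logarithmic. If linear growth is allowed, the statement is true even with bias.

**Proposition 1.** *Under A1–A3 alone, (2) holds for every $\eta>0$ and every $\sigma\ge T\sigma_0$. In particular, it holds for $\sigma=\sigma_0\exp(\log(TQ/\delta))$.*

The proof is in Appendix B. This version gives no convergence, and the example shows that $T\sigma_0$ cannot be replaced by any $o(T)$ quantity.

### 5.2 The Noise Parameter

Take two training nodes with labels $\pm1$. Each has feature $1$ and only a self-loop. With the identity activation, both predictions equal $w$. For $0<\epsilon\le1$, use the scaled logistic loss

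$$
\ell(y,z)=\epsilon^{-1}\log(1+e^{-2\epsilon yz}),\qquad \partial_z\ell(y,z)=\tanh(\epsilon z)-y .
$$

Then $G_\ell=2$, $L_\ell=\epsilon$, $G_f=1$, and $L_f=0$, so $C_0=\epsilon$ and $\sigma_0=4\epsilon$. The average loss has derivative $\tanh(\epsilon w)$, and sampling one node uniformly gives $\beta=0$.

Start at the minimizer $w=0$ and take $\mathcal L^\star=\mathcal L(0)$, so that $\Delta_{\mathcal L}=0$. Let $Q=1$ and $T=2$, with the admissible step size $\eta=1/(3\epsilon)$. The second iterate is $\pm\eta$, so

$$
R=\tfrac12\tanh^2(1/3)>\tfrac1{20}.
$$

The right side of (2) equals $28(\epsilon+\sqrt2)\sigma/(9\epsilon)$, which is less than $8\sigma/\epsilon$. Hence (2) requires $\sigma>\epsilon/160=\sigma_0/640$. On this family, our choice of $\sigma$ is optimal up to an absolute constant. In contrast, $\sigma_{\rm app}=256\epsilon^2(\log(4/\delta)+1/4)$ is too small once $\epsilon$ is small.

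## 6 Conclusion

The convergence of GLASU follows from the Lipschitz continuity of one scalar function per round. This argument gives the inequality of [1] for every step size, under the unbiasedness that the original proof uses. Without unbiasedness, it gives the same inequality plus the mean squared bias, and that additional term is unavoidable.

## Appendix A: Proofs for Section 4

### A.1 Assumptions

**Assumption 1 (Smoothness).** The map $\ell(\mathbf y,\cdot)$ is $G_\ell$-Lipschitz and has an $L_\ell$-Lipschitz gradient. Each prediction function, namely $f(\mathcal D,\cdot)$, $f(\mathcal S,\cdot)$, and $f_m^t$, is $G_f$-Lipschitz and has an $L_f$-Lipschitz Jacobian. For a loss averaged over nodes, it suffices that these conditions hold at each node.

**Assumption 2 (Lower bound).** There is a real number $\mathcal L^\star$ with $\mathcal L(\mathbf W)\ge\mathcal L^\star$ for all $\mathbf W$.

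**Assumption 3 (Sampling).** Each round draws its training nodes and their neighbors uniformly, independently of earlier rounds.

Assumption 1 is written in the form in which [1, Appendix C.3] applies it. The displayed assumption in [1] can also be read as placing $G_\ell$ and $L_\ell$ directly on the losses as functions of the parameters. Under that reading, the proofs below apply with gradient bound $G_\ell$ and smoothness constant $L_\ell$, and give the same conclusions with $\sigma_0=L_\ell G_\ell^2$.

There are finitely many possible samples, so all expectations exist. Assumption 3 plays no further role in proving (5).

### A.2 Proof of Theorem 1

Put $\Gamma=\sqrt M\,G_\ell G_f$, so that $C_0\Gamma^2=M\sigma_0$.

**Lemma 1.** *The vector fields $\nabla\mathcal L$ and $\mathbf G^t$ are $C_0$-Lipschitz and have norm at most $\Gamma$ everywhere.*

This follows from the chain rule, as shown in Appendix A.3. Integrating $\nabla\mathcal L$ along a segment then gives the descent inequality

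$$
\mathcal L(\mathbf W-\mathbf V)\le\mathcal L(\mathbf W)-\langle\nabla\mathcal L(\mathbf W),\mathbf V\rangle+\frac{C_0}{2}\|\mathbf V\|^2 . \tag{7}
$$

The inner product of any two fields with the properties in Lemma 1 is $2C_0\Gamma$-Lipschitz, because $\langle u,v\rangle-\langle u',v'\rangle=\langle u-u',v\rangle+\langle u',v-v'\rangle$. Hence $\Phi^t$ is $6C_0\Gamma$-Lipschitz. On every sample path,

$$
\begin{aligned}
\|\nabla\mathcal L(\mathbf W^{t,q})\|^2
&\overset{(a)}{=}2\langle\nabla\mathcal L(\mathbf W^{t,q}),\mathbf G^t(\mathbf W^{t,q})\rangle+\Phi^t(\mathbf W^{t,q})\\
&\overset{(b)}{\le}\frac2\eta\big(\mathcal L(\mathbf W^{t,q})-\mathcal L(\mathbf W^{t,q+1})\big)+\eta C_0\Gamma^2+\Phi^t(\mathbf W^{t,q})\\
&\overset{(c)}{\le}\frac2\eta\big(\mathcal L(\mathbf W^{t,q})-\mathcal L(\mathbf W^{t,q+1})\big)+(1+6q)\,\eta C_0\Gamma^2+\Phi^t(\mathbf W^{t,0}),
\end{aligned} \tag{8}
$$

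where (a) is the definition (4), (b) is (7) with $\mathbf V=\eta\mathbf G^t(\mathbf W^{t,q})$, and (c) uses $\|\mathbf W^{t,q}-\mathbf W^{t,0}\|\le q\eta\Gamma$.

Since $\mathbf W^{t,0}$ is determined before round $t$, completing the square gives

$$
\mathbb E^t\Phi^t(\mathbf W^{t,0})=\|\mathbf b^t\|^2-\|\mathbb E^t\mathbf G^t(\mathbf W^{t,0})\|^2\le\|\mathbf b^t\|^2 .
$$

Take expectations in (8) and average over $t$ and $q$. The loss differences telescope to at most $\Delta_{\mathcal L}$, and the average of $1+6q$ is $3Q-2$. This proves (5).

If $\beta=0$ and $\sigma\ge\sigma_0/4$, then $(3Q-2)\sigma_0\le12Q\sigma\le\frac{28}{3}\sqrt{M+1}\,Q\sigma$, which proves (2). ∎

### A.3 Proof for Lemma 1

We include the standard computation, which also underlies [1, Lemma 2]. Let $\varphi$ be a prediction function with Jacobian $J$, and let $h=\ell\circ\varphi$, with the labels suppressed. Then $\nabla h=J^\top\nabla\ell(\varphi)$ has norm at most $G_\ell G_f$, and

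$$
\|\nabla h(u)-\nabla h(v)\|\le G_\ell\|J(u)-J(v)\|+G_fL_\ell\|\varphi(u)-\varphi(v)\|\le C_0\|u-v\| .
$$

Both bounds survive averaging over nodes, so they hold for $\nabla\mathcal L$ and for each $\nabla\mathcal L_m^t$. The $m$th block of $\mathbf G^t$ depends only on $\mathbf W_m$. Summing squares over the blocks gives $\|\mathbf G^t\|^2\le MG_\ell^2G_f^2=\Gamma^2$ and

$$
\|\mathbf G^t(\mathbf W)-\mathbf G^t(\mathbf W')\|^2\le C_0^2\sum_{m=1}^M\|\mathbf W_m-\mathbf W'_m\|^2=C_0^2\|\mathbf W-\mathbf W'\|^2 .
$$

This proves the lemma. ∎

## Appendix B: Proof of Proposition 1

Let $\gamma=\eta TQ$. Apply (7) at $\mathbf W^{0,0}$ with $\mathbf V=\gamma\nabla\mathcal L(\mathbf W^{0,0})$. By Assumption 2,

$$
\|\nabla\mathcal L(\mathbf W^{0,0})\|^2\le\frac{\Delta_{\mathcal L}}{\gamma}+\frac{\gamma C_0\Gamma^2}{2}.
$$

Every iterate lies within $\gamma\Gamma$ of $\mathbf W^{0,0}$, and $\|\nabla\mathcal L\|^2$ is $2C_0\Gamma$-Lipschitz. Therefore

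$$
R\le\frac{\Delta_{\mathcal L}}{\gamma}+\frac52\gamma C_0\Gamma^2=\frac{\Delta_{\mathcal L}}{\eta TQ}+\frac52\,\eta MQ\cdot T\sigma_0 ,
$$

which implies (2) whenever $\sigma\ge T\sigma_0$. ∎
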